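\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rgnep}{RGNEP}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rosen's game with discontinuous objectives\\ and in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study games whose players share a compact convex constraint. Calder\'on and Cotrina proved that such a game has an equilibrium when its objective functions are pseudo-continuous on $\R^n$ and quasi-convex in their player's variable. We extend this theorem to arbitrary Hausdorff topological vector spaces and to an arbitrary set of players. When the constraint involves finitely many linear functionals of each strategy, we also replace pseudo-continuity by a security condition, and so obtain a single result containing both their theorem and Reny's theorem on discontinuous games. Finally, we show that existence can fail in a Hilbert space if continuous quasi-convex objectives are given only on the product of the strategy sets.
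\end{abstract}

\section{Introduction}

In the games of Nash \cite{Nash}, the rivals of a player affect his or her loss but not his or her strategy set. Arrow and Debreu \cite{AD} let them affect both, which gives the generalized Nash equilibrium problem. Rosen \cite{Rosen} considered the case where all the restrictions come from one convex set $X$ of feasible profiles. As in \cite{CC}, we call this problem the RGNEP. Its constraint maps need not be lower semicontinuous \cite{Mac,CC}, so the theorem of Arrow and Debreu does not apply to it directly.

Rosen proved existence for continuous convex objectives. Convexity was relaxed to pseudo-convexity by Facchinei \emph{et al.} \cite{FFP}, to semistrict quasi-convexity by Aussel and Dutta \cite{AuDu}, and to quasi-convexity by Bueno \emph{et al.} \cite{BCC} (see Theorem \ref{T-BCC}). Calder\'on and Cotrina \cite{CC} then allowed pseudo-continuous objectives (see Theorem \ref{T-CC}), and Sultana and Valecha \cite{SV1} treated non-ordered preferences. These results concern finitely many players in Euclidean spaces. Our purpose is to improve the theorem of Calder\'on and Cotrina in two directions.

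The first direction is discontinuity. A pseudo-continuous function is an increasing transformation of a continuous one, so this notion excludes the jumps caused by ties in price competition or auctions. Without a shared constraint, such jumps are handled by the theorem of Reny \cite{Reny} (see Theorem \ref{T-Reny}) and its refinements \cite{MMT,Reny16}. These rely on a deviation that remains available at all nearby profiles, whereas in the RGNEP a deviation may become infeasible after an arbitrarily small move of the rivals. We prove an existence result in which the deviation has to be feasible only at the profile under consideration (see Theorem \ref{main1}). It contains the theorems of Calder\'on and Cotrina, of Bueno \emph{et al.}, and of Reny.

The second direction is dimension. Aussel \emph{et al.} \cite{AGM} studied a time-dependent RGNEP under semistrict quasi-convexity, and Bongarti and Hinterm\"uller \cite{BH} studied convex games with graph-convex constraint maps in function spaces. Sultana and Valecha \cite{SV2}, building on Castellani and Giuli \cite{CG}, obtained equilibria in Banach spaces for general convex preferences, but with lower semicontinuous constraint maps. We show that the theorem of Calder\'on and Cotrina holds, with no additional hypothesis, in all Hausdorff topological vector spaces and for any set of players (see Theorem \ref{main2} and Corollary \ref{whole}).

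The domain of the objectives turns out to matter. If they are given only on $X$, then Banks and Duggan \cite{BD} obtain equilibria under a lower semicontinuity assumption on the constraints, and T\'obi\'as \cite{Tobias} showed that this assumption cannot be removed. Between $X$ and the whole space lies the product $K$ of the strategy sets, which is the usual domain for a game. We prove that continuity and quasi-convexity on $K$ suffice in finite dimensions, and that they do not suffice once a single player has an infinite-dimensional strategy set (see Theorem \ref{counter}).

Section \ref{prelim} collects definitions and classical tools. Section \ref{game} describes the game and the security condition. In Section \ref{VI} we construct a variational inequality, from which the existence results of Section \ref{existence} are deduced. Section \ref{sharp} contains two games without equilibria.

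\section{Definitions, notation and auxiliary results}\label{prelim}

All topological vector spaces are real and Hausdorff, so their finite-dimensional subspaces carry the Euclidean topology. Local convexity is not assumed. Products have the product topology, ``countable'' includes ``finite'', and $a^+:=\max\{a,0\}$. A \emph{polytope} is the convex hull of a non-empty finite set.

A real function $f$ on a convex subset $C$ of a topological vector space is called:
\begin{itemize}
\item \emph{quasi-convex} if all the sets $\{f\leq\alpha\}$ are convex;
\item \emph{semistrictly quasi-convex} if it is quasi-convex and $f(y)<f(x)$ implies $f(x+s(y-x))<f(x)$ for all $s\in\,]0,1[$;
\item \emph{pseudo-continuous} \cite{MS} if the sets $\{f<\alpha\}$ and $\{f>\alpha\}$ are open in $C$ for all $\alpha\in f(C)$.
\end{itemize}

The next characterization is Theorem 3.2 in \cite{Scalzo}.

\begin{proposition}[Scalzo]\label{P-Scalzo}
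A real function $f$ on a connected space is pseudo-continuous if, and only if, $f=h\circ u$, where $u$ is a continuous real function and $h$ is strictly increasing on the range of $u$.
\end{proposition}

A set-valued map $\Phi$ between metric spaces is \emph{lower semicontinuous} if $\dist(y,\Phi(x_n))\to0$ whenever $x_n\to x$ and $y\in\Phi(x)$. We will use three classical results, taken from \cite{Hoffman}, \cite{Michael} and \cite{Fan,Glicksberg}, respectively.

\begin{proposition}[Hoffman]\label{P-Hoffman}
Let $A$ be a linear map between Euclidean spaces and $\Pi$ a polytope in its domain. There is $L>0$ such that $\dist(y,\Pi\cap A^{-1}(r))\leq L\|Ay-r\|$ for all $y\in\Pi$ and $r\in A(\Pi)$.
\end{proposition}

\begin{proposition}[Michael]\label{P-Michael}
A lower semicontinuous map from a metric space to a Euclidean space, with non-empty closed convex values, has a continuous selection.
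\end{proposition}

\begin{proposition}[Fan, Glicksberg]\label{P-FG}
Let $C$ be a non-empty compact convex subset of a locally convex space. A map $C\tos C$ with closed graph and non-empty convex values has a fixed point.
\end{proposition}

\section{Rosen's game on topological vector spaces}\label{game}

Let $N$ be a non-empty set of players, and let $E_\nu$ be a topological vector space for each $\nu\in N$. \emph{Throughout the paper, $X$ is a non-empty compact convex subset of $E:=\prod_{\nu\in N}E_\nu$.} Its projection $K_\nu$ onto $E_\nu$ is the strategy set of player $\nu$. We put $K:=\prod_\nu K_\nu$ and $K_{-\nu}:=\prod_{\nu'\neq\nu}K_{\nu'}$, and we write $x=(x^\nu,x^{-\nu})$. Player $\nu$ has an objective function $\theta_\nu:K\to\R$ and the feasible set
\[
X_\nu(x^{-\nu}):=\{y\in K_\nu:~(y,x^{-\nu})\in X\}.
\]
A point $x\in X$ is an \emph{equilibrium} if $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $X_\nu(x^{-\nu})$ for every $\nu$. The set of equilibria is denoted by $\Rgnep(\{\theta_\nu,X\}_{\nu\in N})$.

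The following two results are Theorem 3.5 in \cite{BCC} and Theorem 4.6 in \cite{CC}. In both of them $N$ is finite, $E=\R^n$, and the objective functions are defined on all of $\R^n$.

\begin{theorem}[Bueno \emph{et al.}]\label{T-BCC}
An equilibrium exists if each $\theta_\nu$ is pseudo-continuous and quasi-convex in $x^\nu$, and continuous in $x^{-\nu}$.
\end{theorem}

\begin{theorem}[Calder\'on and Cotrina]\label{T-CC}
An equilibrium exists if each $\theta_\nu$ is pseudo-continuous on $\R^n$ and quasi-convex in $x^\nu$.
\end{theorem}

We also recall Theorem 3.1 in \cite{Reny}, written for losses.

\begin{theorem}[Reny]\label{T-Reny}
Let $N$ be finite, $X=K$, and each $\theta_\nu$ bounded and quasi-convex in $x^\nu$. Suppose that, whenever $(x,u)$ lies in the closure of the graph of $(\theta_\nu)_{\nu\in N}$ and $x$ is not an equilibrium, there are $\nu$, $a\in K_\nu$ and $\alpha<u_\nu$ such that $\theta_\nu(a,z^{-\nu})\leq\alpha$ for all $z$ near $x$. Then an equilibrium exists.
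\end{theorem}

To bring these results together, we keep track of the part of a strategy that enters the shared constraint. A \emph{coupling} is a family of continuous linear maps $A_\nu:E_\nu\to F_\nu$ into topological vector spaces such that
\begin{equation}\label{coupling}
z\in X,\quad x\in K,\quad A_\nu x^\nu=A_\nu z^\nu\mbox{ for all }\nu\qquad\Longrightarrow\qquad x\in X.
\end{equation}
The identity maps always form a coupling, and so do the zero maps when $X=K$. If $N$ is finite and $X$ is described by private constraints together with finitely many inequalities $\sum_\nu A_\nu x^\nu\leq b$, then these maps $A_\nu$ form a coupling. From now on a coupling is fixed. We say that player $\nu$ is \emph{finitely coupled} if $A_\nu(K_\nu)$ spans a finite-dimensional space. This is automatic when $K_\nu$ is finite-dimensional.

Put $f_\nu(x,y):=\theta_\nu(y,x^{-\nu})$ for $x\in X$ and $y\in K_\nu$. We say that player $\nu$ \emph{secures $\alpha\in\R$ at $x\in X$ with $a\in K_\nu$} if there are $t\in\,]0,1[$ and a neighbourhood $U$ of $x$ in $X$ such that, for each $k\in K_\nu$, some $y\in K_\nu$ satisfies
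\begin{equation}\label{secures}
A_\nu y=A_\nu\big((1-t)a+tk\big)\quad\mbox{and}\quad f_\nu(z,y)\leq\alpha\mbox{ for all }z\in U.
\end{equation}
Thus the player can keep the loss at most $\alpha$ even if his or her contribution to the constraint is slightly perturbed. The strategies $y$ need not be feasible against any $z\in U$. For $A_\nu=0$ this is Reny's notion of securing a level.

The game is \emph{secure} if, for each $x\in X$ that is not an equilibrium, there are finitely many triples $(\nu_j,a_j,\alpha_j)$ such that:
\begin{enumerate}
\item for each $j$, we have $a_j\in X_{\nu_j}(x^{-\nu_j})$, and player $\nu_j$ secures $\alpha_j$ at $x$ with $a_j$;
\item each $z\in X$ near $x$ satisfies $\theta_{\nu_j}(z)>\alpha_j$ for some $j$.
\end{enumerate}
This formulation is modelled on those of \cite{MMT,Reny16} for games without constraints.

\begin{proposition}\label{P-secure}
The game is secure in each of the following cases:
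\begin{enumerate}
\item each $\theta_\nu$ is pseudo-continuous on $K$;
\item the assumptions of Theorem \ref{T-BCC} hold;
\item $N$ is finite, each $\theta_\nu$ is bounded on $X$, and the closure $\Gamma$ of the graph of $(\theta_\nu)_{\nu\in N}:X\to\R^N$ has this property: if $(x,u)\in\Gamma$ and $x$ is not an equilibrium, then some player $\nu$ secures some $\alpha<u_\nu$ at $x$ with some $a\in X_\nu(x^{-\nu})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $x\in X$ is not an equilibrium. In the first two cases, fix $\nu$ and $a\in X_\nu(x^{-\nu})$ with $\theta_\nu(a,x^{-\nu})<\theta_\nu(x)$.

{\it 1.} By Proposition \ref{P-Scalzo} and connectedness, $\theta_\nu$ takes a value $\alpha$ strictly between these two numbers. The sets $\{\theta_\nu<\alpha\}$ and $\{\theta_\nu>\alpha\}$ are open. Since $K_\nu$ is compact, any given neighbourhood of $a$ contains $(1-t)a+tK_\nu$ for small $t$. Hence \eqref{secures} holds with $y=(1-t)a+tk$, and the single triple $(\nu,a,\alpha)$ suffices.

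{\it 2.} In the same way, choose a value $\alpha$ of $\theta_\nu(\cdot,x^{-\nu})$ strictly between the two numbers. Take a simplex $\Delta\subset E_\nu$ with $a$ in its interior and $\theta_\nu(\cdot,x^{-\nu})<\alpha$ at its vertices. Then $\theta_\nu(\cdot,z^{-\nu})<\alpha$ on $\Delta$ for all $z$ near $x$, so $\alpha$ is secured with $a$. Suppose that $z_n\to x$ and $\theta_\nu(z_n)\leq\alpha$. For $s\in\,]0,1[$, the point $y_s:=x^\nu+s(a-x^\nu)$ lies in $\co(\{z_n^\nu\}\cup\Delta)$ for large $n$. Thus $\theta_\nu(y_s,z_n^{-\nu})\leq\alpha$, and in the limit $\theta_\nu(y_s,x^{-\nu})\leq\alpha$. The set $\{\theta_\nu(\cdot,x^{-\nu})\leq\alpha\}$ is closed, so $\theta_\nu(x)\leq\alpha$, which is false. Hence $\theta_\nu>\alpha$ near $x$.

{\it 3.} The compact set $\{u:(x,u)\in\Gamma\}$ is covered by finitely many half-spaces $\{u_{\nu_j}>\alpha_j\}$, where $\alpha_j$ is secured at $x$ with some $a_j\in X_{\nu_j}(x^{-\nu_j})$. Let $W$ be their union. The projection of the compact set $\Gamma\setminus(X\times W)$ onto $X$ does not contain $x$. Its complement is the required neighbourhood.
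\end{proof}

The next game is secure, although none of the three theorems above applies to it.

\begin{example}
Two firms choose prices in $X=\{x\in[0,1]^2:x^1+x^2\geq1\}$, and $A_\nu$ is the identity. The loss $\theta_\nu(x)$ equals $-x^\nu$, $-x^\nu/2$ or $0$, according as $x^\nu$ is below, equal to or above the rival's price. It is quasi-convex in $x^\nu$, but neither pseudo-continuous nor continuous in $x^{-\nu}$. If $x^1\neq x^2$, a small price increase by the cheaper firm gives the required triple. If $x^1=x^2=b>1/2$, each firm secures $-3b/4$ by undercutting slightly, and at every nearby profile one of the losses exceeds $-3b/4$. The remaining point $(1/2,1/2)$ is an equilibrium.
\end{example}

\section{A variational inequality for the game}\label{VI}

The proofs in \cite{AuDu,BCC,SV1} solve a Stampacchia variational inequality built from unit normals to level sets. Here the level sets may have empty interior in $E_\nu$, and they may jump. We therefore work on polytopes, normalize each separating function by its maximum over the polytope, and pass to a pointwise limit. The resulting affine functions need not be continuous.

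In this section $N$ is countable, and $f_\nu:X\times K_\nu\to\R$ are any functions such that
\begin{equation}\label{Q}
f_\nu(x,x^\nu)\leq\max_{y\in S}f_\nu(x,y)\quad\mbox{whenever $x\in X$, $S\subset K_\nu$ is finite and }x^\nu\in\co S.
\end{equation}
Securing a level is again defined by \eqref{secures}. We also fix continuous weights
\begin{equation}\label{weights}
w_\nu:K\to[0,+\infty[\quad\mbox{with}\quad\sum_{\nu\in N}\max_K w_\nu\leq\frac12.
\end{equation}

A \emph{certificate} $c$ of player $\nu$ consists of $a_c\in K_\nu$, $\alpha_c\in\R$, $t_c\in\,]0,1[$, a continuous function $\varphi_c:K\to[0,1]$ and a map $y_c:K_\nu\to K_\nu$ such that, for all $k\in K_\nu$,
\[
A_\nu y_c(k)=A_\nu\big((1-t_c)a_c+t_ck\big),\qquad f_\nu(x,y_c(k))\leq\alpha_c\ \mbox{ if $x\in X$ and }\varphi_c(x)>0.
\]
If player $\nu$ secures $\alpha$ at $x$ with $a$, then Urysohn's lemma gives a certificate with $a_c=a$, $\alpha_c=\alpha$ and $\varphi_c=1$ near $x$.

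A pair $(C,Z)$ is \emph{admissible} if $C$ is a finite set of certificates, $Z\subset X$ is finite and non-empty, and $a_c\in Z_\nu$ for all $\nu$ and all $c\in C_\nu$. Here $Z_\nu:=\{z^\nu:z\in Z\}$, and $C_\nu$ is the set of certificates in $C$ that belong to player $\nu$.

\begin{lemma}\label{finite}
Let $(C,Z)$ be admissible, and put $T_\nu:=A_\nu(\co Z_\nu)$. There are $x\in X$ and affine functions $q_\nu:\spn T_\nu\to\R$, all but finitely many of them zero, such that:
\begin{enumerate}
\item[(a)] $A_\nu x^\nu\in T_\nu$, $q_\nu(A_\nu x^\nu)=0$, and $q_\nu\leq2w_\nu(x)$ on $T_\nu$;
\item[(b)] $\sum_\nu q_\nu(A_\nu z^\nu)\geq0$ for all $z\in Z$;
\item[(c)] if $c\in C_\nu$, $\varphi_c(x)=1$ and $f_\nu(x,x^\nu)>\alpha_c$, then $q_\nu(A_\nu a_c)\leq-t_cw_\nu(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\nu$, let $(y_i,\alpha_i,\varphi_i)_{i\in I_\nu}$ be the finite list formed by the triples
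\[
(k,+\infty,1)\quad\mbox{and}\quad(y_c(k),\alpha_c,\varphi_c),\qquad k\in Z_\nu,~c\in C_\nu.
\]
The polytope $Y_\nu:=\co\{y_i:i\in I_\nu\}$ lies in $K_\nu$, and $A_\nu(Y_\nu)=T_\nu$ by admissibility. The set $Y:=\prod_\nu Y_\nu$ is a compact, convex and metrizable subset of the locally convex space $\prod_\nu\spn Y_\nu$, and it contains $\co Z$. In the first two steps $\nu$ is fixed.

\medskip
\emph{Step 1: a strategy with a prescribed image under $A_\nu$.}
For $(x,r)\in Y\times T_\nu$, let $\omega_\nu(x,r)$ be the least $\beta\in\{\alpha_i:i\in I_\nu\}$ such that
\[
r\in\co\{A_\nu y_i:~\alpha_i\leq\beta,~\varphi_i(x)\geq1/2\}.
\]
It exists because $\beta=+\infty$ qualifies. Each set $\{\omega_\nu\leq\beta\}$ is closed, being a finite union of sets of the form
\[
\{x\in Y:\varphi_i(x)\geq1/2\mbox{ for all }i\in I\}\times\co\{A_\nu y_i:i\in I\}.
\]
As $\omega_\nu$ takes finitely many values, it follows that $\omega_\nu\geq\omega_\nu(x,r)$ near $(x,r)$. Hence the polytopes
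\[
\Pi(x,r):=\co\{y_i:~\alpha_i\leq\omega_\nu(x,r),~\varphi_i(x)>0\}
\]
satisfy $\Pi(x',r')\supset\Pi(x,r)$ for $(x',r')$ near $(x,r)$.

The set $\Phi(x,r):=\Pi(x,r)\cap A_\nu^{-1}(r)$ is non-empty, compact and convex. Only finitely many polytopes $\Pi(x,r)$ occur, so one constant $L$ in Proposition \ref{P-Hoffman} serves for all of them. For $y\in\Phi(x,r)$ and $(x',r')$ near $(x,r)$ we obtain $\dist(y,\Phi(x',r'))\leq L\|r-r'\|$. Thus $\Phi$ is lower semicontinuous, and it has a continuous selection $\psi_\nu$ by Proposition \ref{P-Michael}. From \eqref{Q} and the definition of a certificate,
\begin{equation}\label{lift}
x\in X\cap Y\mbox{ and }x^\nu=\psi_\nu(x,r)\quad\Longrightarrow\quad f_\nu(x,x^\nu)\leq\omega_\nu(x,r).
\end{equation}

\emph{Step 2: a continuous field of separating functionals.}
For $c\in C_\nu$, let $B_c$ be the closure of
\[
\{(x,r)\in Y\times T_\nu:~\varphi_c(x)=1,~\omega_\nu(x,r)>\alpha_c\},
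\]
and put $J(x,r):=\{c\in C_\nu:(x,r)\in B_c\}$. We claim that for each $(x,r)\in Y\times T_\nu$ there is a linear functional $\ell$ on $\spn T_\nu$ with
\begin{equation}\label{sep}
\max_{r'\in T_\nu}\langle\ell,r'-r\rangle<2,\qquad\langle\ell,A_\nu a_c-r\rangle<-t_c\ \mbox{ for all }c\in J(x,r).
\end{equation}

If $J:=J(x,r)$ is empty, take $\ell=0$. Otherwise, choose $c^*\in J$ with the largest level $\alpha_{c^*}$, and a sequence $(x_n,r_n)\to(x,r)$ with $\omega_\nu(x_n,r_n)>\alpha_{c^*}$. For each $c\in J$ we have $\varphi_c(x)=1$, so $\varphi_c(x_n)\geq1/2$ for large $n$. By the definition of $\omega_\nu$, the points $r_n$ eventually lie outside the polytope
\[
D:=\co\{(1-t_c)A_\nu a_c+t_cA_\nu k:~c\in J,~k\in Z_\nu\}.
\]
Describe $D$ in $\spn T_\nu$ by finitely many affine inequalities. One of them, say $g\leq0$, is violated by infinitely many $r_n$. Therefore $g(r)\geq0$ and $\max_{T_\nu}g>0$. After rescaling, $\max_{T_\nu}g=1=g(A_\nu k)$ for some $k\in Z_\nu$. For $c\in J$ we then have $(1-t_c)g(A_\nu a_c)+t_c\leq0$, and hence $g(A_\nu a_c)<-t_c$. The linear part $\ell$ of $g$ satisfies $\langle\ell,r'-r\rangle=g(r')-g(r)\leq g(r')$ for all $r'$. This proves the claim.

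The conditions \eqref{sep} are convex in $\ell$. Moreover, a functional that satisfies them at one point satisfies them nearby, because the inequalities are strict and the sets $B_c$ are closed. A partition of unity therefore yields a continuous map $\ell_\nu:Y\times T_\nu\to(\spn T_\nu)^*$ that satisfies \eqref{sep} everywhere. When $C_\nu$ is empty we take $\ell_\nu=0$.

\medskip
\emph{Step 3: a fixed point.}
To each $(x,z)\in Y\times\co Z$ assign the set
\[
\Big\{\big(\psi_\nu(x,A_\nu z^\nu)\big)_{\nu\in N}\Big\}\times\argmin_{\zeta\in\co Z}\sum_{\nu}w_\nu(x)\langle\ell_\nu(x,A_\nu z^\nu),A_\nu\zeta^\nu\rangle.
\]
The sum involves only the finitely many players with $C_\nu\neq\emptyset$. So this map has closed graph and non-empty convex values, and Proposition \ref{P-FG} gives a fixed point $(x,z)$. Then $r_\nu:=A_\nu z^\nu=A_\nu x^\nu$ for all $\nu$, and $x\in X$ by \eqref{coupling}. Define
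\[
q_\nu(r):=w_\nu(x)\langle\ell_\nu(x,r_\nu),r-r_\nu\rangle.
\]
Part (a) follows from \eqref{sep}, and part (b) from the minimality of $z$. Under the assumptions of (c), implication \eqref{lift} gives $\omega_\nu(x,r_\nu)>\alpha_c$. Hence $c\in J(x,r_\nu)$, and (c) follows from \eqref{sep}.
\end{proof}

\begin{remark}
Ordering finitely many securing strategies by their levels is an idea from \cite{Reny,MMT}. Gluing normal vectors by a partition of unity appears in \cite{CG,SV2}. What matters below is that the bounds in (a) and (c) do not depend on $Z$.
\end{remark}

We now let $(C,Z)$ grow.

\begin{proposition}\label{limit}
There are a net $(x_d)$ in $X$ converging to a point $\hat x\in X$, and affine functions $p_\nu:K_\nu\to\R$, such that:
\begin{enumerate}
\item[(i)] $-1\leq p_\nu\leq2w_\nu(\hat x)$ on $K_\nu$;
\item[(ii)] $\sum_\nu p_\nu(z^\nu)\geq0$ for all $z\in X$;
\item[(iii)] $p_\nu(\hat x^\nu)=0$ if player $\nu$ is finitely coupled;
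\item[(iv)] $p_\nu(a)<0$ whenever $w_\nu(\hat x)>0$, player $\nu$ secures $\alpha$ at $\hat x$ with $a$, and $f_\nu(x_d,x_d^\nu)>\alpha$ for a cofinal set of indices $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
The admissible pairs $d=(C,Z)$ are directed by inclusion. Every certificate eventually belongs to $C$, every point of $X$ to $Z$, and so every point of $K_\nu$ to $Z_\nu$. Let $x_d$ and $q_\nu^d$ be given by Lemma \ref{finite}. Put $p^d_\nu(k):=q_\nu^d(A_\nu k)$ for $k\in Z_\nu$, and $p_\nu^d(k):=0$ for $k\in K_\nu\setminus Z_\nu$. Each $k\in Z_\nu$ is a coordinate of a point of $Z$, so (a), (b) and \eqref{weights} give
\[
-1\leq-\sum_{\nu'\neq\nu}2w_{\nu'}(x_d)\leq p_\nu^d(k)\leq2w_\nu(x_d)\leq1\quad\mbox{for all }k\in K_\nu.
\]
By Tychonoff's theorem we may pass to a subnet along which $x_d\to\hat x\in X$ and each $p_\nu^d$ converges pointwise to a function $p_\nu$. Any three points of $K_\nu$ eventually lie in $Z_\nu$, so $p_\nu$ is affine. Part (i) follows from the displayed bounds.

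(ii) The series is well defined, since its positive terms are summable by (i). For $z\in X$ and a finite set $M\subset N$, we eventually have
\[
\sum_{\nu\in M}p_\nu^d(z^\nu)\geq-2\sum_{\nu\notin M}\max_Kw_\nu.
\]
Take the limit in $d$, and then let $M$ increase to $N$.

(iii) Choose $k_0,\dots,k_m\in K_\nu$ whose images under $A_\nu$ form an affine basis of the affine hull of $A_\nu(K_\nu)$. The corresponding barycentric coordinates $\beta_0,\dots,\beta_m$ are continuous. Once $Z_\nu$ contains $\hat x^\nu$ and all the $k_j$, we have
\[
p_\nu^d(\hat x^\nu)=q_\nu^d(A_\nu\hat x^\nu)-q_\nu^d(A_\nu x_d^\nu)=\sum_{j=0}^m\big(\beta_j(A_\nu\hat x^\nu)-\beta_j(A_\nu x_d^\nu)\big)p_\nu^d(k_j).
\]
The right-hand side tends to zero, because $|p_\nu^d|\leq1$.

(iv) Take a certificate $c$ of player $\nu$ with $a_c=a$, $\alpha_c=\alpha$ and $\varphi_c=1$ near $\hat x$. Eventually $c\in C$ and $\varphi_c(x_d)=1$. By (c), we have $p_\nu^d(a)\leq-t_cw_\nu(x_d)$ for a cofinal set of indices. Hence $p_\nu(a)\leq-t_cw_\nu(\hat x)<0$.
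\end{proof}

\section{Existence results}\label{existence}

\subsection{Discontinuous objective functions}

Our first main result is the following.

\begin{theorem}\label{main1}
Let $N$ be countable, and let every player be finitely coupled. If the game is secure and each $\theta_\nu:K\to\R$ is quasi-convex in $x^\nu$, then $\Rgnep(\{\theta_\nu,X\}_{\nu\in N})\neq\emptyset$.
\end{theorem}

\begin{proof}
The functions $f_\nu(x,y)=\theta_\nu(y,x^{-\nu})$ satisfy \eqref{Q}. Apply Proposition \ref{limit} with positive constant weights, and suppose that $\hat x$ is not an equilibrium. Security provides finitely many triples at $\hat x$. Since $x_d\to\hat x$, one of them, say $(\nu,a,\alpha)$, satisfies $\theta_\nu(x_d)>\alpha$ for a cofinal set of indices. Thus $p_\nu(a)<0$ by (iv). On the other hand, $z=(a,\hat x^{-\nu})$ belongs to $X$, so (ii) and (iii) give $p_\nu(a)\geq0$. This is a contradiction.
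\end{proof}

\begin{remark}
By the three parts of Proposition \ref{P-secure}, Theorem \ref{main1} contains Theorems \ref{T-CC}, \ref{T-BCC} and \ref{T-Reny}, respectively. For the last one, take $A_\nu=0$. We do not claim to recover the later versions of Reny's theorem in which the securing strategy varies with the profile, see \cite{Reny16}.
\end{remark}

\subsection{General couplings and arbitrary sets of players}

For a player who is not finitely coupled, Proposition \ref{limit} does not exclude $p_\nu(\hat x^\nu)>0$. To control this value it is convenient to use preference maps $P_\nu:X\tos K_\nu$, as in \cite{SS,SV1}. An \emph{equilibrium} for these maps is a point $x\in X$ such that $P_\nu(x)\cap X_\nu(x^{-\nu})=\emptyset$ for all $\nu$. We consider three conditions:
\begin{itemize}
\item[$(P_1)$] $x^\nu\notin\co P_\nu(x)$ for all $x\in X$.
\item[$(P_2)$] If $y\in P_\nu(x)$, then there are $a$ on the segment $[x^\nu,y]$ and $t\in\,]0,1[$ such that $(1-t)a+tK_\nu\subset P_\nu(z)$ for all $z\in X$ near $x$.
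\item[$(P_3)$] If $y\in P_\nu(x)$, then $x^\nu+s(y-x^\nu)\in P_\nu(x)$ for arbitrarily small $s>0$.
\end{itemize}
Condition $(P_2)$ is a version, relative to $K_\nu$, of the mid-point continuity used in \cite{SV2}. It holds with $a=y$ when the graph of $P_\nu$ is open in $X\times K_\nu$. It also implies that the set $O_\nu:=\{x\in X:P_\nu(x)\neq\emptyset\}$ is open in $X$.

\begin{proposition}\label{pref1}
Let $N$ be countable, and let each $P_\nu$ satisfy $(P_1)$ and $(P_2)$. For each player who is not finitely coupled, assume that $(P_3)$ holds and that $O_\nu$ is an $F_\sigma$ set (which is automatic if $X$ is metrizable). Then an equilibrium exists.
\end{proposition}

\begin{proof}
Let $f_\nu(x,y):=-1$ if $y\in P_\nu(x)$, and $f_\nu(x,y):=0$ otherwise. By $(P_1)$, we have $f_\nu(x,x^\nu)=0$ and \eqref{Q} holds. Give the finitely coupled players positive constant weights. For any other player, $O_\nu$ is an open $F_\sigma$ subset of the compact space $X$. The theorems of Urysohn and Tietze then give a continuous $w_\nu\geq0$ on $K$ with $\{x\in X:w_\nu(x)>0\}=O_\nu$. Rescale the weights so that \eqref{weights} holds, and apply Proposition \ref{limit}.

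If $y\in P_\nu(\hat x)$, then $w_\nu(\hat x)>0$, and player $\nu$ secures $-1$ at $\hat x$ with the point $a$ given by $(P_2)$. By (iv),
\begin{equation}\label{negative}
y\in P_\nu(\hat x)\quad\Longrightarrow\quad p_\nu(a)<0\mbox{ for some }a\in[\hat x^\nu,y].
\end{equation}

We claim that $p_\nu(\hat x^\nu)\leq0$ for all $\nu$. For finitely coupled players this follows from (iii). Consider any other player. If $P_\nu(\hat x)$ is empty, then $w_\nu(\hat x)=0$ and the claim follows from (i). If $y\in P_\nu(\hat x)$, then $(P_3)$ and \eqref{negative} give numbers $s_n\geq0$ with $s_n\to0$ and
\[
(1-s_n)p_\nu(\hat x^\nu)+s_np_\nu(y)<0.
\]
The claim follows in the limit.

Suppose now that $y\in P_\nu(\hat x)\cap X_\nu(\hat x^{-\nu})$, and take $a$ from \eqref{negative}. By convexity $z=(a,\hat x^{-\nu})\in X$. The claim gives $\sum_{\nu'}p_{\nu'}(z^{\nu'})\leq p_\nu(a)<0$, which contradicts (ii).
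\end{proof}

Uncountably many players cannot all receive positive summable weights. Nor can we use the finite intersection property, since the set of profiles at which a given player is optimal need not be closed. Instead, we fix the strategies of countably many players at a time.

\begin{proposition}\label{pref2}
Let $N$ be arbitrary, and let $P_\nu(x)=\{y\in K_\nu:h_\nu(x,y)>0\}$, where each $h_\nu:X\times K_\nu\to\R$ is continuous. Assume $(P_1)$ for all players, and $(P_3)$ for those who are not finitely coupled. Then an equilibrium exists.
\end{proposition}

\begin{proof}
By the Stone--Weierstrass theorem, $h_\nu$ is a uniform limit of continuous functions that depend only on $y$ and on finitely many coordinates of $x$. So there is a countable set $D_\nu\subset N$ such that $h_\nu(x,y)$ depends only on $y$ and on the coordinates of $x$ in $D_\nu$.

For $I\subset N$ write $x^I:=(x^\nu)_{\nu\in I}$. Call a pair $(I,\xi)$ \emph{solved} if the set $X[I,\xi]:=\{x\in X:x^I=\xi\}$ is non-empty and
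\[
P_\nu(x)\cap X_\nu(x^{-\nu})=\emptyset\quad\mbox{for all $x\in X[I,\xi]$ and all }\nu\in I.
\]
The pair with $I=\emptyset$ is solved. Order the solved pairs by extension. The union of a chain is solved, because the sets $X[I,\xi]$ are compact and nested. By Zorn's lemma there is a maximal solved pair $(I,\xi)$, and it suffices to prove that $I=N$.

Suppose that $I\neq N$. Start with a player outside $I$, and repeatedly add the sets $D_\nu\setminus I$ of the players already chosen. This produces a non-empty countable set $J\subset N\setminus I$ with $D_\nu\subset I\cup J$ for all $\nu\in J$. The set $X':=\{x^J:x\in X[I,\xi]\}$ is non-empty, compact and convex. Let $K'_\nu\subset K_\nu$, $\nu\in J$, be its projections.

The maps $(A_\nu)_{\nu\in J}$ form a coupling for $X'$. Indeed, by \eqref{coupling}, a point of $X[I,\xi]$ remains in that set if its coordinates in $J$ are replaced by elements of the sets $K'_\nu$ with the same images. For $\nu\in J$, the formula
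\[
h'_\nu(x^J,y):=h_\nu(x,y),\qquad x\in X[I,\xi],~y\in K'_\nu,
\]
defines a function on $X'\times K'_\nu$. It is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. The associated preference maps $P'_\nu(x^J)=P_\nu(x)\cap K'_\nu$ inherit $(P_1)$, and also $(P_3)$ where it was assumed. Their graphs are open, so they satisfy $(P_2)$. The set where $P'_\nu$ is non-empty is $F_\sigma$, being the union of the projections of the compact sets $\{h'_\nu\geq1/j\}$, $j\geq1$. Finally, finitely coupled players remain finitely coupled.

Proposition \ref{pref1} gives an equilibrium $\zeta\in X'$ for the maps $P'_\nu$. Let $x\in X[I,\xi]$ satisfy $x^J=\zeta$, and let $\nu\in J$ and $y\in X_\nu(x^{-\nu})$. Then $(y,x^{-\nu})\in X[I,\xi]$, so $(y,\zeta^{-\nu})\in X'$. Hence $y\in K'_\nu\setminus P'_\nu(\zeta)$, that is, $y\notin P_\nu(x)$. Thus $(I\cup J,(\xi,\zeta))$ is solved, which contradicts maximality.
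\end{proof}

We can now prove our second main result.

\begin{theorem}\label{main2}
Let $N$ be arbitrary, and let each $\theta_\nu:K\to\R$ be pseudo-continuous on $K$ and quasi-convex in $x^\nu$. Suppose that each player $\nu$ satisfies at least one of the following conditions:
\begin{enumerate}
\item player $\nu$ is finitely coupled;
\item $\theta_\nu$ is semistrictly quasi-convex in $x^\nu$;
\item $\theta_\nu$ extends to a pseudo-continuous function on $E_\nu\times K_{-\nu}$ that is quasi-convex in $x^\nu$.
\end{enumerate}
Then $\Rgnep(\{\theta_\nu,X\}_{\nu\in N})\neq\emptyset$.
\end{theorem}

\begin{proof}
Assign one of the three cases to each player. Strictly increasing transformations of the objectives change neither the assumptions nor the equilibria. By Proposition \ref{P-Scalzo}, we may therefore assume that $\theta_\nu$ (in the third case, its extension) is continuous.

In the first two cases, put $h_\nu(x,y):=\theta_\nu(x)-\theta_\nu(y,x^{-\nu})$. Quasi-convexity gives $(P_1)$, and in the second case semistrict quasi-convexity gives $(P_3)$.

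In the third case we enlarge the preferred sets towards $x^\nu$, in the spirit of the augmented preferences of Gale and Mas-Colell \cite{GM}. Put
\[
h_\nu(x,y):=\sum_{j=1}^\infty2^{-j}\min\Big\{1,\big(\theta_\nu(x)-\theta_\nu(x^\nu+j(y-x^\nu),x^{-\nu})\big)^+\Big\}.
\]
This function is continuous. The set $S(x):=\{e\in E_\nu:\theta_\nu(x^\nu+e,x^{-\nu})<\theta_\nu(x)\}$ is convex and does not contain $0$. We have $h_\nu(x,y)>0$ exactly when $j(y-x^\nu)\in S(x)$ for some integer $j\geq1$. So $P_\nu(x)-x^\nu$ lies in the convex set $\bigcup_{\lambda>0}\lambda S(x)$, which does not contain $0$. This proves $(P_1)$. If the integer $j$ works for $y$, then $jn$ works for $x^\nu+(y-x^\nu)/n$. This proves $(P_3)$.

In all three cases, $P_\nu(x)$ contains every $y\in K_\nu$ with $\theta_\nu(y,x^{-\nu})<\theta_\nu(x)$. The point given by Proposition \ref{pref2} is therefore an equilibrium of the game.
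\end{proof}

The third case alone removes both finiteness assumptions from Theorem \ref{T-CC}.

\begin{corollary}\label{whole}
Let $X$ be a non-empty compact convex subset of an arbitrary product $E=\prod_{\nu\in N}E_\nu$ of Hausdorff topological vector spaces. If each $\theta_\nu$ is pseudo-continuous on $E$ and quasi-convex in $x^\nu$, then $\Rgnep(\{\theta_\nu,X\}_{\nu\in N})\neq\emptyset$.
\end{corollary}

Proposition \ref{pref1} also covers objectives that are not weakly continuous, such as those containing a norm of the player's own strategy.

\begin{corollary}
Let $N$ be countable, let each $E_\nu$ be a separable Banach space with its weak topology, and let $X\subset E$ be non-empty, compact and convex. Suppose that, for each $\nu$:
\begin{enumerate}
\item $\theta_\nu$ is lower semicontinuous on $X$, and $\theta_\nu(y,\cdot)$ is upper semicontinuous on $K_{-\nu}$ for every $y\in K_\nu$, both for the weak topologies;
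\item the functions $\theta_\nu(\cdot,x^{-\nu})$, $x\in X$, are semistrictly quasi-convex and equicontinuous for the norm on $K_\nu$.
\end{enumerate}
Then $\Rgnep(\{\theta_\nu,X\}_{\nu\in N})\neq\emptyset$.
\end{corollary}

\begin{proof}
Weakly compact subsets of a separable Banach space are bounded and metrizable, so $X$ is metrizable. The maps $P_\nu(x):=\{y\in K_\nu:\theta_\nu(y,x^{-\nu})<\theta_\nu(x)\}$ satisfy $(P_1)$ and $(P_3)$. Let $y\in P_\nu(x)$. By the first assumption, there is $\varepsilon>0$ such that $\theta_\nu(y,z^{-\nu})+\varepsilon<\theta_\nu(z)$ for all $z\in X$ near $x$. By the second, for small $t>0$ we have $\theta_\nu((1-t)y+tk,z^{-\nu})\leq\theta_\nu(y,z^{-\nu})+\varepsilon$ for all $k\in K_\nu$ and $z\in X$. Thus $(P_2)$ holds, and Proposition \ref{pref1} applies.
\end{proof}

\section{Games without equilibria}\label{sharp}

When $X=K$, continuity and quasi-convexity on $K$ give an equilibrium in any dimension. One might therefore expect the three alternatives in Theorem \ref{main2} to be superfluous. We show that they cannot be waived even for one player. The constraint we use is a quadratic cone, the same source of discontinuity as in Example 3.6 of \cite{CC}; see also \cite{Mac}. In contrast with \cite{Tobias}, the objectives are continuous and quasi-convex on all of $K$.

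\begin{theorem}\label{counter}
There are a non-empty, convex and norm-compact set $X\subset\ell^2\times\R^2\times\R^2$ and continuous functions $\theta_1,\theta_2,\theta_3:K\to\R$, which are respectively quasi-convex, linear and convex in their player's variable, such that the game has no equilibrium.
\end{theorem}

\begin{proof}
Let $K_1$ be the set of Borel probability measures $\mu$ on $[0,1]$, with the weak$^*$ topology, and let $\delta_\xi$ denote the unit mass at $\xi$. The map $\mu\mapsto(2^{-j}\int\xi^j\,d\mu)_{j\geq1}$ is affine, continuous and injective. It identifies $K_1$ with a norm-compact convex subset of $\ell^2$. Put
\[
m(\mu):=\int\xi\,d\mu(\xi),\qquad G(\mu):=\mu(]0,1]).
\]
Both functions are affine, $m$ is continuous, and $G$ is lower semicontinuous. Player 1 chooses $\mu\in K_1$, player 2 chooses $(u,v)\in[0,1]^2$, and player 3 chooses $(s,\sigma)\in[0,1]^2$. The set $X$ is defined by
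\begin{equation}\label{cone}
u^2\leq v\,(1-G(\mu)).
\end{equation}
It is non-empty and compact, and it is convex by the concavity of the geometric mean.

For $\sigma,\xi\in[0,1]$, define $\kappa(0,\xi):=0$ and
\[
\kappa(\sigma,\xi):=\sigma\max\Big\{\xi,\frac{3\sigma\xi}{\sigma^2+\xi^2}\Big\}\quad\mbox{if }\sigma>0.
\]
We have $\sigma\xi\leq\kappa(\sigma,\xi)\leq3\sigma/2$, so $\kappa$ is continuous. Hence $L(\sigma,\mu):=\int\kappa(\sigma,\xi)\,d\mu(\xi)$ is continuous, and $L(\sigma,\mu)\geq\sigma m(\mu)$. For $\sigma>0$, the function $\kappa(\sigma,\cdot)$ vanishes at $0$ and equals $3\sigma/2$ only at $\xi=\sigma$. Therefore, for $\sigma>0$,
\begin{equation}\label{peak}
L(\sigma,\mu)\leq\tfrac32\sigma G(\mu),\quad\mbox{with equality exactly when }\mu=(1-G(\mu))\delta_0+G(\mu)\delta_\sigma.
\end{equation}
With $\tau:=s+3/4$, the objective functions are
\begin{align*}
\theta_1&:=\big(\sigma\tau-L(\sigma,\mu)\big)^+-\big(m(\mu)-\tau\big)^+,\\
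\theta_2&:=v-2su,\\
\theta_3&:=\big(3\sigma-m(\mu)\big)^2+s\big(2u^2-v-m(\mu)\big).
\end{align*}
They are continuous, $\theta_2$ is linear in $(u,v)$, and $\theta_3$ is convex in $(s,\sigma)$. Since $L\geq\sigma m$, at most one of the two terms of $\theta_1$ is non-zero. So the set $\{\mu:\theta_1\leq\alpha\}$ equals $\{m\geq\tau-\alpha\}$ for $\alpha<0$, and $\{L(\sigma,\cdot)\geq\sigma\tau-\alpha\}$ for $\alpha\geq0$. Thus $\theta_1$ is quasi-convex in $\mu$.

Take a point of $X$ at which players 2 and 3 are optimal. We show that player 1 is not. The constraint \eqref{cone} does not involve player 3, so $\sigma=m(\mu)/3$. Moreover, $s=0$ if the number $b:=2u^2-v-m(\mu)$ is positive, and $s=1$ if it is negative.

\medskip
\emph{Case 1: $m(\mu)=0$.} Then $\mu=\delta_0$ and $\sigma=0$. Player 2 minimizes $\theta_2=(v-u^2)+(u-s)^2-s^2$ subject to $u^2\leq v$, so $(u,v)=(s,s^2)$. Hence $b=s^2$, which forces $s=0$ and $u=v=0$. Now $\delta_1$ is feasible for player 1, and it lowers $\theta_1$ from $0$ to $-1/4$.

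\medskip
\emph{Case 2: $m(\mu)>0$.} Then $\sigma>0$. Suppose that $L(\sigma,\mu)\geq\sigma\tau$. By \eqref{peak}, $G(\mu)\geq2\tau/3\geq1/2$, and \eqref{cone} gives $2u^2\leq v$. Thus $b<0$ and $s=1$. But then $G(\mu)\geq2\tau/3=7/6$, which is impossible.

Consequently $\theta_1=\sigma\tau-L(\sigma,\mu)>0$. The measure $\mu':=(1-G(\mu))\delta_0+G(\mu)\delta_\sigma$ is feasible, because $G(\mu')=G(\mu)$. It differs from $\mu$, because $m(\mu')\leq\sigma<m(\mu)$. By \eqref{peak}, $L(\sigma,\mu')>L(\sigma,\mu)$, so $\mu'$ gives player 1 a strictly smaller loss.
\end{proof}

This game is secure by Proposition \ref{P-secure}, so it also shows that finite coupling cannot be dropped from Theorem \ref{main1}. The next example shows that the perturbation in \eqref{secures} is needed as well. With $t=0$, which would be the literal transcription of Reny's condition, Theorem \ref{main1} fails already in $\R^7$.

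\begin{example}
In the game above, replace the strategy set of player 1 by
\[
K_1:=\{y\in[0,1]^3:~y_2^2\leq y_3(1-y_1)\}.
\]
Put $m(y):=y_1+y_2+y_3$ and $G(y):=y_1+y_2^2/y_3$, with $0/0:=0$. The function $G:K_1\to[0,1]$ is convex and lower semicontinuous, so \eqref{cone} again defines a compact convex set $X$. We use the identity coupling and keep $\tau$, $\theta_2$ and $\theta_3$. Let $L(\sigma,y):=\sigma^2y_1+3\sigma y_2-\frac32y_3$. Then
\[
\tfrac32\sigma^2G(y)-L(\sigma,y)=\tfrac12\sigma^2y_1+\tfrac32(\sigma y_2-y_3)^2/y_3\geq0,
\]
and for $\sigma>0$ equality holds exactly when $y=G(y)(0,\sigma,\sigma^2)$. With $e:=(1,0,0)$ and $\rho:=(\sigma^2\tau-L(\sigma,y))^+$, define
\[
\theta_1:=\begin{cases}-1,&y=e\mbox{ and }s<1/4,\\ \rho,&\mbox{otherwise.}\end{cases}
\]
The function $\rho$ is continuous, non-negative and convex in $y$, and it vanishes when $y=e$ and $s<1/4$. So $\theta_1$ is quasi-convex in $y$.

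We claim that each $x\in X$ admits $\nu$, $a\in X_\nu(x^{-\nu})$ and $\alpha$ such that
\[
\theta_\nu(a,z^{-\nu})\leq\alpha<\theta_\nu(z)\quad\mbox{for all $z\in X$ near }x.
\]
This means that the game is secure with $t=0$ and has no equilibrium. If player 2 or 3 is not optimal at $x$, the claim follows from continuity, so assume that both are optimal. If $m(y)=0$, then $y=0$, and $s=u=v=0$ as in Case 1. We take $\nu=1$, $a=e$ and $\alpha=-1$. If $m(y)>0$, then $\sigma=m(y)/3>0$, and $L(\sigma,y)<\sigma^2\tau$ as in Case 2. Hence $\theta_1=\rho>0$ near $x$. The strategy $a:=G(y)(0,\sigma,\sigma^2)$ is feasible because $G(a)=G(y)$, and it differs from $y$ because $m(a)\leq2\sigma<m(y)$. So it strictly lowers $\rho$. The claim follows, since $\rho$ is continuous and $\theta_1\leq\rho$.
\end{example}

\section*{Conclusions}

The existence theorem of Calder\'on and Cotrina needs neither finite dimension nor finitely many players. For countably many finitely coupled players, its continuity assumption can be replaced by security, which gives a common extension of that theorem and of Reny's. Both improvements come from one variational inequality, and neither requires lower semicontinuous constraint maps. For objectives given only on the product of the strategy sets, continuity and quasi-convexity guarantee an equilibrium in finite dimensions but not in a Hilbert space. Non-compact shared constraints have not been considered here.

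\end{document}
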